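# A Fourth-Root Law of the Iterated Logarithm for Constrained Model Reference Adaptive Control of Stable Linear Plants under Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the tracking error constraint in model reference adaptive control (MRAC) can shrink when the state is measured in white noise. The plant is linear and controllable, with known input matrix, matched uncertainty and no process disturbance. For open-loop stable plants and worst-case bounded references, the critical envelope is a multiple of $(\log\log t/t)^{1/4}$, and we identify the multiple exactly. For one fixed reference, every controller crosses any smaller multiple at arbitrarily late times, almost surely and for almost every stable plant. Given a compact set of stable plants and a finite preview of the reference, an adaptive controller eventually stays below any prescribed larger multiple, almost surely. The law extends to references bounded by a multiple of $t^{-\beta}$, $\beta<1/2$, and comes with the exact threshold for the input constraint. With larger constants, both constraints can be enforced from the initial time with prescribed probability. If the plant has an eigenvalue in the open right half-plane, no bounded state constraint can be maintained, for almost every initial state.

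## I. Introduction

Time-varying barrier Lyapunov functions [2], prescribed performance control [3] and funnel control [4] confine a tracking error to a shrinking envelope. With exact measurements, the envelope may even tend to zero [5]. Ghosh and Bhasin [1] brought time-varying state and input envelopes into MRAC and proposed a sufficient feasibility condition that can be checked offline. Their analysis assumes exact measurements. They examine Gaussian sensor noise by simulation only, and there the measured error leaves the envelope part of the time.

This leaves a basic question open: *with a noisy sensor, which shrinking envelopes can be enforced by any controller at all?* The envelope plays two roles. It sets the accuracy to which the plant must be known when a maneuver begins, and it limits the experiments that can be run beforehand. Roughly, an envelope of width $\phi$ allows a parameter accuracy of $1/(\phi\sqrt t)$ by time $t$ and demands an accuracy of $\phi$. This suggests a limit near $t^{-1/4}$. We prove an exact form of that limit.

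Recent feasibility results [6], [7] concern actuator authority. The converse theorems of [8] concern gain budgets and list measurement noise as open. The closest work in spirit is [9], which bounds the information that a safe controller can gather and deduces lower bounds on regret. The exponent $1/4$ is familiar from adaptive linear-quadratic control, where exploration of about that amplitude attains the optimal cumulative regret [10], and exact asymptotics are known for one such algorithm [11]. Those results do not identify the best pathwise envelope over all controllers. We know of no earlier result that gives its rate or its constant for the present problem.

Several tools are borrowed. They are control-oriented and minimax experiment design [12], [13], modulating functions [14], and identification with randomized inputs [15]. The converse adapts the parameter-shifting argument used to show that superefficiency occurs only on null sets [16].

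### A. Contributions

1. For stable plants, we find the exact threshold for eventual satisfaction of the error and input constraints (Theorems 1 and 2, Corollary 1). The converse covers nonlinear and randomized controllers that know the entire reference.
2. We construct a controller that approaches the threshold. Its online estimates are solutions of linear equations. A simpler version needs no preview and enforces envelopes of the same order for all $t\ge0$ with prescribed probability (Theorem 4).
3. We determine the feasible decay exponents of the performance functions of [1] with zero final value (Corollary 2). We also show that exponentially unstable plants cannot be kept in any bounded envelope (Theorem 3).

### B. Notations

The Euclidean norm and its induced matrix norm are $\|\cdot\|$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_{2,T}$ is the norm of $L^2(0,T)$. For a stable linear system $G$ starting at rest, $\|G\|_{\rm pk}$ is the supremum of $\|(Gv)(t)\|$ over all $t$ and all inputs with $\|v(\cdot)\|\le1$. We write $B^\dagger=(B^\top B)^{-1}B^\top$, use $*$ for convolution, and abbreviate "almost surely" to a.s.

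We use Girsanov's theorem and the law of the iterated logarithm (LIL) for continuous martingales [17]. The latter states that $\limsup |N_t|/\sqrt{2\langle N\rangle_t\log\log\langle N\rangle_t}=1$ a.s. on $\{\langle N\rangle_\infty=\infty\}$. On the complement, $N$ converges.

## II. Problem Formulation and Preliminaries

### A. Problem Statement

The plant, sensor and reference model are

$$\dot x=Ax+Bu,\qquad dy=x\,dt+\sigma\,dW,\qquad \dot x_r=A_rx_r+Br. \tag{1}$$

Here $x\in\mathbb R^n$, $u,r\in\mathbb R^m$, $x(0)=x_0$ is unknown, $x_r(0)=0$, and $W$ is a standard Brownian motion. The sensor is the continuous-time counterpart of the one simulated in [1]. The known feedforward gain of [1] is absorbed into $r$.

**Assumption 1.** $A_r$, $B$ and $\sigma>0$ are known. $A_r$ is Hurwitz, $B$ has full column rank, and $(A_r,B)$ is controllable. The matching condition $A=A_K:=A_r-BK$ holds for an unknown $K\in\mathbb R^{m\times n}$.

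**Assumption 2.** The reference is deterministic and piecewise continuous, and $\|r(t)\|\le\rho(t):=\bar r(1+t)^{-\beta}$ with known $\bar r>0$ and $\beta\in[0,1/2)$.

Both assumptions are in force throughout. The case $\beta=0$ is that of arbitrary bounded references. With $e=x-x_r$, the constraints are

$$\|e(t)\|<\phi_e(t),\qquad \|u(t)\|\le\phi_u(t). \tag{2}$$

If $\|x_r\|\le\mathcal X_r$, the first implies the state constraint $\|x\|<\mathcal X_r+\phi_e$ of [1].

A *controller* is any progressively measurable rule that computes $u(t)$ from $y|_{[0,t]}$, an independent random seed and the function $r$. We require only that $\|u\|$ be bounded by some deterministic, locally bounded function. Girsanov's theorem then gives a unique closed-loop law, which depends measurably on $(K,x_0)$.

The constraints are *eventually feasible* on a set $\mathcal K$ if one controller satisfies (2) for all large $t$, a.s., for every $K\in\mathcal K$, every $x_0$ and every reference.

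### B. The Critical Envelope

Define

$$\psi(t)=\left[(1-2\beta)\,\sigma^2\rho(t)^2\,\frac{\log\log(t+16)}{1+t}\right]^{1/4},\qquad \Psi(t)=\int_0^t\psi^2,\qquad \varepsilon=\frac{\psi}{\rho}.$$

The function $\psi$ is decreasing, and $\varepsilon$ eventually decreases to zero. Since $\Psi(t)\sim2t\psi(t)^2/(1-2\beta)$,

$$\varepsilon(t)^2\,\Psi(t)\sim2\sigma^2\log\log t. \tag{3}$$

For $f\in\{\rho,\psi\}$, the ratio $f(t-s)/f(t)$ tends to $1$ as $t\to\infty$ and is at most $\sqrt{1+s}$. Hence, for every exponentially stable $G$ and locally bounded $v$,

$$\limsup_{t\to\infty}\|Gv\|/f\le\|G\|_{\rm pk}\limsup_{t\to\infty}\|v\|/f. \tag{4}$$

Let $\mathcal H=\{K:A_K\text{ is Hurwitz}\}$, and let $H_K$ be the system $(sI-A_K)^{-1}B$, so that $x_r=H_0r$. For $K\in\mathcal H$ and $\Theta\in\mathbb R^{m\times n}$, put

$$\|\Theta\|_K=\|H_K\Theta H_0\|_{\rm pk},\qquad \mu(K)=1+\|KH_0\|_{\rm pk}.$$

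By Assumption 1, $\|\cdot\|_K$ is a norm. It measures the largest tracking error caused by a gain error $\Theta$. Both quantities are continuous in $K$.

A *probe of length $L$* is a function $z=H_0w$, with $w$ bounded, such that $z$ and $w$ vanish outside $[0,L]$ and $\|z(t)\|\le1$. Its information per unit time is the quadratic form

$$J_{K,z}(\Theta)=\frac1L\int_0^\infty\|H_K\Theta z\|^2\,dt .$$

Let $\mathcal J_K$ be the closure of the set of these forms. Define $\gamma(K)$ by

$$\gamma(K)^{-2}=\sup_{J\in\mathcal J_K}\ \min_{\|\Theta\|_K=1}J(\Theta). \tag{5}$$

We will show that the critical envelope is $\sqrt{\gamma(K)}\,\psi(t)$.

**Lemma 1.** Let $K\in\mathcal H$.

(a) $\mathcal J_K$ is compact and convex. Each of its elements is a limit, as $L\to\infty$, of forms of probes of length $L$. The function $\gamma$ is positive, finite and continuous on $\mathcal H$.

(b) Let $\dot e=A_re+Bw$ with $w$ locally bounded, and let $\|e\|\le c\psi$ for large $t$, where $c>0$. Then there are $J_T\in\mathcal J_K$ such that, uniformly in $\Theta$ as $T\to\infty$,

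$$\|H_K\Theta e\|_{2,T}\le\sqrt{\Psi(T)}\left(c\sqrt{J_T(\Theta)}+o(1)\|\Theta\|\right).$$

*Proof.* (a) The $L^2$ gain of $H_K$ bounds $\mathcal J_K$. Given two probes, concatenate $N$ copies of them in a fixed proportion, with independent random signs. The mean of the resulting form is the length-weighted average of the two forms. The cross terms decay exponentially with the distance between copies, so each coefficient has variance $O(1/N)$. Some choice of signs therefore comes within $o(1)$ of the mean. Padding with zeros for a bounded time produces every large length.

By controllability, some probe has values spanning $\mathbb R^n$. Its form is positive definite, so $\gamma$ is finite. The $L^2$ gain of $H_K-H_{K'}$ tends to zero as $K'\to K$. Thus $J_{K,z}$ is continuous in $K$ uniformly in $z$, and $\gamma$ is continuous.

(b) By controllability, there is a bounded matrix function $Y$ on $[0,1]$ such that the solution of $\dot\Phi=A_r\Phi+BY$, $\Phi(0)=I$, has $\Phi(1)=0$. Extend $\Phi$ and $Y$ by zero.

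Fix $\ell\ge3$ and $L=\ell^2$. On each late block $[kL,(k+1)L]$, take a trapezoidal cutoff $\chi_k$. It rises from $0$ to $1$ over the first $\ell$ time units and falls over $\ell$ units, reaching zero one unit before the block ends. Set

$$z_k=\chi_ke-\Phi*(\dot\chi_ke).$$

Then $\dot z_k=A_rz_k+B[\chi_kw-Y*(\dot\chi_ke)]$, and $z_k$ and its input vanish outside the block. Below, $C$ is independent of $\ell$. With $b_k=(1+C/\ell)c\psi(kL)$, the function $z_k/b_k$ is a shifted probe.

The squared $L^2$ norm of $e-z_k$ on the block is at most $C\ell\psi(kL)^2$. After the block, $H_K\Theta z_k$ decays exponentially from a value of norm at most $C\psi(kL)\|\Theta\|$. Also $\sum_{k\le T/L}L\psi(kL)^2\sim\Psi(T)$. Splitting each $H_K\Theta z_k$ into its part inside the block and its tail gives, for large $T$,

$$\|H_K\Theta e\|_{2,T}\le\Big(\sum_{k\le T/L}Lb_k^2\,J_{K,z_k/b_k}(\Theta)\Big)^{1/2}+C\|\Theta\|\sqrt{\Psi(T)/\ell}.$$

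The early blocks are absorbed in the last term. By convexity, the sum equals $(\sum Lb_k^2)J(\Theta)$ for some $J\in\mathcal J_K$. Let $\ell\to\infty$ slowly enough with $T$. ∎

## III. Constrained MRAC Design

Fix a compact set $\mathcal K\subset\mathcal H$ and a number $\bar K>\max_{\mathcal K}\|K\|$. Choose $M,\lambda>0$ with $\|e^{A_Kt}\|\le Me^{-2\lambda t}$ on $\mathcal K$. Let $\operatorname{clip}(X)=X$ if $\|X\|\le\bar K$, and $0$ otherwise. Time is divided into blocks $[kL,(k+1)L)$.

To reach the threshold, the probing signal must use the whole envelope, and so must the error caused by the gain estimate. The design keeps these two from being large at the same time.

### A. Identification by Signed Averaging

A *design* $\mathcal D=(v,\mathcal P)$ consists of a bounded input $v$ supported on $[0,L]$ and a finite-dimensional space $\mathcal P$ of $C^1$ functions $p:[0,L]\to\mathbb R^n$ with $p(0)=p(L)=0$.

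To run the design, add $s_ka_kv(t-kL)$ to the input on block $k$. Here $s_k$ is a fresh uniform random sign. The amplitude $a_k\ge0$ and the rest of the input on that block may depend only on $r$, on earlier data and on other independent signs. Put

$$V_k=\sum_{l<k}a_l^2,\qquad \bar u(\tau)=\frac1{V_k}\sum_{l<k}s_la_l\,u(lL+\tau),\quad 0\le\tau\le L,$$

and define $\bar x$, $d\bar y$ and $d\bar W$ in the same way. The estimate $\check K_k$ is the minimum-norm least-squares solution $X$ of the linear equations

$$\int_0^L(\dot p+A_X^\top p)^\top d\bar y+\int_0^Lp^\top B\bar u\,d\tau=0, \tag{6}$$

where $p$ runs through a fixed basis of $\mathcal P$. We set $\check K_k=0$ if $V_k=0$. Only finitely many running sums are needed. Define

$$|\Theta|_{\mathcal D,K}=\max_{0\ne p\in\mathcal P}\frac{\big|\int_0^Lp^\top B\Theta\,H_Kv\,d\tau\big|}{\|\dot p+A_K^\top p\|_{2,L}},\qquad \omega_\delta(V)=\sqrt{\frac{\log(\delta^{-1}\log(V+3))}{V}}.$$

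The first is a seminorm whose square is a quadratic form, and it is continuous in $K$.

**Lemma 2.** Let $K$ lie in a compact subset of $\mathcal H$ on which $|\cdot|_{\mathcal D,K}$ is a norm. Let $x_0$, $u$ and $a_k$ obey fixed bounds.

(a) There is a constant $C$, depending only on $A_r,B,\sigma$, the design, the compact set and these bounds, with the following property. For each $\delta\in(0,1/2]$, with probability at least $1-\delta$,

$$\min\{1,\|\check K_k-K\|\}\le C\omega_\delta(V_k)\quad\text{for all }k.$$

(b) If $\dim\mathcal P=mn$, then a.s. on $\{V_k\to\infty\}$,

$$|\check K_k-K|_{\mathcal D,K}\le(\sigma+o(1))\sqrt{2\log\log V_k/V_k}.$$

*Proof.* By linearity, $\dot{\bar x}=A_K\bar x+B\bar u$. Integration by parts turns (6) into

$$\int_0^Lp^\top B(X-K)\,d\bar y=\sigma\int_0^L(\dot p+A_K^\top p)^\top d\bar W. \tag{7}$$

On block $l$, the state is $s_la_lH_Kv$ plus a bounded function independent of $s_l$. Hence, for a fixed bounded $f$, both

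$$V_k\int_0^L f^\top(d\bar y-H_Kv\,d\tau)\qquad\text{and}\qquad V_k\int_0^L f^\top d\bar W$$

are martingales in $k$. Their increments are conditionally sub-Gaussian with variance proxy $Ca_k^2$.

Apply the exponential maximal inequality on each range $2^j\le V_k<2^{j+1}$, $j\ge0$, with failure probability proportional to $\delta/(j+1)^2$. With probability at least $1-\delta$, whenever $V_k\ge1$, the right side of (7) is at most $C\omega_\delta(V_k)$ in magnitude. On the same event, the coefficients on the left are within $C\omega_\delta(V_k)$ of those obtained with $H_Kv\,d\tau$ in place of $d\bar y$. That limiting map is injective, uniformly in $K$. This proves (a) when $\omega_\delta(V_k)$ is small. Otherwise (a) holds after increasing $C$.

For (b), the coefficients converge a.s., so the square system (7) is eventually solved exactly for all $p\in\mathcal P$. The LIL gives

$$\Big|\int_0^L f^\top d\bar W\Big|\le(\|f\|_{2,L}+o(1))\sqrt{2\log\log V_k/V_k}.$$

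By using finite nets, this holds uniformly on the unit sphere of the finite-dimensional space $\{\dot p+A_K^\top p:p\in\mathcal P\}$. Substituting into (7) proves (b). ∎

### B. Probe Design

**Lemma 3.** (a) For every $L$, there is a *pilot design* $\mathcal D_0=(v_0,\mathcal P_0)$, with $\|v_0\|\le1$, such that $|\cdot|_{\mathcal D_0,K}$ is a norm for all $K\in\mathcal K$.

(b) Let $\eta\in(0,1/2)$ and let $L$ be large enough. There are finitely many open balls covering $\mathcal K$, with centers $K_i\in\mathcal K$ and radii $d_i$, and designs $\mathcal D_i=(v_i,\mathcal P_i)$ with $\dim\mathcal P_i=mn$, such that the following holds. Write $\gamma_i=\gamma(K_i)$ and $|\cdot|_i=|\cdot|_{\mathcal D_i,K_i}$. If $K\in\mathcal K$ and $\|K-K_i\|\le2d_i$, then

$$\frac{\sqrt L\,\|\Theta\|_K}{(1+\eta)\gamma_i}\le|\Theta|_i\le(1+\eta)|\Theta|_{\mathcal D_i,K},\qquad \gamma_i\le(1+\eta)\gamma(K), \tag{8}$$

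$$\sup_{[0,L]}\|H_Kv_i\|\le1+\eta,\qquad\sum_{l\ge1}\ \sup_{[lL,(l+1)L]}\|H_Kv_i\|\le\eta. \tag{9}$$

*Proof.* (a) Let $v_0$ equal the $j$th unit vector on the $j$th of $m$ equal subintervals of $[0,L]$. Suppose $h^\top H_Kv_0\equiv0$ on $[0,L]$. Analyticity shows, one column at a time, that $h^\top e^{A_Kt}B\equiv0$, so $h=0$. Thus for each $\Theta\ne0$, some test function $p$ has $\int p^\top B\Theta H_Kv_0\ne0$. By compactness of $\mathcal K\times\{\|\Theta\|=1\}$, finitely many $p$ suffice.

(b) We use Lemma 1(a), the continuity of $J_{K,z}$ in $K$ uniformly in $z$, and compactness. For all large $L$, every candidate center $K_i\in\mathcal K$ has a probe $z=H_0w$ of length $L$ with

$$\sqrt{J_{K_i,z}(\Theta)}\ge\frac{\|\Theta\|_{K_i}}{(1+\eta/2)\gamma_i}.$$

Put $v_i=w+K_iz$, so that $H_{K_i}v_i=z$.

Let $f_\Theta$ be the projection of $H_{K_i}\Theta z$, in $L^2(0,L)$, onto the orthogonal complement of the free responses $e^{A_{K_i}\tau}h$. The function $H_{K_i}\Theta z$ is bounded by $C\|\Theta\|$, and free responses decay exponentially. Hence both the removed component and the tail beyond $L$ have $L^2$ norm at most $C\|\Theta\|$, uniformly in $L\ge1$ and $K_i$. Therefore

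$$\|f_\Theta\|_{2,L}^2\ge LJ_{K_i,z}(\Theta)-C\|\Theta\|^2 .$$

Let $\mathcal P_i$ consist of the functions

$$p_\Theta(\tau)=\int_\tau^Le^{A_{K_i}^\top(s-\tau)}f_\Theta(s)\,ds .$$

They vanish at both endpoints and satisfy $\dot p_\Theta+A_{K_i}^\top p_\Theta=-f_\Theta$. Integration by parts gives $|\Theta|_i=\|f_\Theta\|_{2,L}$.

For large $L$, it follows that $\dim\mathcal P_i=mn$ and that (8) and (9) hold strictly at $K=K_i$ for $\Theta\ne0$. By continuity they hold on a ball of some radius $2d_i$. Take a finite subcover of the balls of radius $d_i$. ∎

### C. Control and Adaptive Update Laws

Fix $\eta$, and take $L$ as in Lemma 3(b) with $e^{-\lambda L}\le\eta$. On block $k$, apply

$$u=r+\hat K_kx_r+\frac{s_k^0}{\sqrt{k+1}}\,v_0(t-kL)+s_ka_k\,v_{i_k}(t-kL), \tag{10}$$

with independent signs $s_k^0$ and $s_k$. Each design $\mathcal D_i$ keeps its own estimate $\check K_k^i$, with amplitude zero on the blocks where it is not used. The index $i_k$, amplitude $a_k$ and gain $\hat K_k$ are chosen as follows.

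*Choice of design.* Start from any index. Keep the current index $i$ while $\|\check K_k^0-K_i\|\le2d_i$. Otherwise, switch to an index $i'$ with $\|\check K_k^0-K_{i'}\|<d_{i'}$, if there is one.

*Choice of amplitude.* For $k\ge1$, consider the reference segment

$$\xi_k(\tau)=x_r(kL+\tau)/\rho(kL),\qquad|\tau|\le L.$$

Over all $k$ and all references, these segments are uniformly bounded and uniformly Lipschitz. They can therefore be divided offline into finitely many classes of diameter at most $\eta$ in the supremum norm.

Call block $k\ge2$ *familiar* if at least $k/\log k$ of $\xi_1,\dots,\xi_{k-1}$ lie in the class of $\xi_k$. Set $a_k=\sqrt{\gamma_{i_k}}\,\psi(kL)$ on familiar blocks and $a_k=0$ on the others. This rule needs a preview of $r$ of length $L$.

*Gain update.* With $\Lambda_k=\int_0^{kL}\rho^2$, let

$$R_k=\frac1{\Lambda_k}\int_0^{kL}dy\,x_r^\top,\qquad S_k=\frac1{\Lambda_k}\int_0^{kL}\big[(u\,dt+B^\dagger A_r\,dy)\,x_r^\top+B^\dagger dy\,\dot x_r^\top\big].$$

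Let $X_k$ be the minimizer, found from its linear normal equations, of

$$|X-\check K_k^{i_k}|_{i_k}^2+(\log k)^4\,\|XR_k-S_k\|_F^2. \tag{11}$$

Starting from $\hat K_0=0$, set

$$\hat K_k=(1-\eta)\hat K_{k-1}+\eta\operatorname{clip}(X_k). \tag{12}$$

### D. Feasibility and Stability Analysis

**Theorem 1 (achievability).** Let $\mathcal K\subset\mathcal H$ be compact. There is a constant $C$, depending only on $A_r$, $B$ and $\mathcal K$, with the following property. For every $\eta\in(0,1/2)$, every $K\in\mathcal K$, every $x_0$ and every reference, the controller (10)–(12) keeps $x$ and $u$ bounded, and a.s.

$$\limsup_{t\to\infty}\frac{\|e(t)\|}{\psi(t)}\le\sqrt{\gamma(K)}+C\eta,\qquad\limsup_{t\to\infty}\frac{\|u(t)\|}{\rho(t)}\le\mu(K).$$

*Proof.* Constants $C$ do not depend on $\eta$ or $L$. The symbols $O$ and $o$ may depend on all data and on the sample path. Write $\psi_k,\rho_k,\varepsilon_k$ for the values at $kL$. Let $\tilde K_k=\hat K_k-K$, and let $\tilde K(t)=\tilde K_k$ on block $k$.

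Since $\|\hat K_k\|\le\bar K$, both $u$ and $x$ are bounded. Let $\pi$ be the sum of the two probing terms in (10). Because $x_r=H_K(r+Kx_r)$,

$$e=e^{A_Kt}x_0+H_K[\tilde Kx_r]+H_K\pi. \tag{13}$$

*Step 1: the design settles.* The squared pilot amplitudes have infinite sum, so $\check K_k^0\to K$ a.s. by Lemma 2(a). Eventually the pilot estimates lie in the union of the covering balls and differ from each other by less than $\min_i d_i$. After that, at most one switch occurs. Thus $i_k$ is eventually a constant $i$, with $\|K-K_i\|\le2d_i$.

Among the first $k$ blocks, each class contains $O(k/\log k)$ unfamiliar ones. Since $\psi$ is decreasing, these contribute $o(\Psi(kL))$ to $\sum_{l<k}\psi_l^2$. Design $i$ therefore has $V_k\sim\gamma_i\Psi(kL)/L$. Lemma 2(b), (3) and (8) give

$$|\check K_k^i-K|_i\le(1+\eta+o(1))\sqrt{L/\gamma_i}\;\varepsilon_k. \tag{14}$$

*Step 2: size of the gain error.* We have $B^\dagger\dot x=u+B^\dagger A_rx-Kx$. Hence $\Lambda_k(S_k-KR_k)$ equals $B^\dagger x(kL)x_r(kL)^\top$ plus Wiener integrals of variance $O(\Lambda_k)$. Since $\varepsilon_k^4$ is of exact order $\log\log k/\Lambda_k$, the LIL gives $S_k-KR_k=O(\varepsilon_k^2)$.

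Expand the nonnegative quadratic (11) about its minimizer and evaluate it at $K$. This gives

$$|X_k-K|_i^2+(\log k)^4\|(X_k-K)R_k\|_F^2\le|\check K_k^i-K|_i^2+o(\varepsilon_k^2). \tag{15}$$

So $X_k$ also satisfies (14), and clipping eventually stops. Since $\varepsilon_{k-1}/\varepsilon_k\to1$, the average (12) satisfies (14) as well. By (8), for large $k$,

$$\|\tilde K_k\|_K\le(\sqrt{\gamma(K)}+C\eta)\varepsilon_k,\qquad\|\tilde K_k\|\le C\varepsilon_k,\qquad\|\hat K_k-\hat K_{k-1}\|\le C\eta\varepsilon_k. \tag{16}$$

As $\beta<1/2$, the pilot input is $o(\psi)$. Now (4) and (13) give $e=O(\psi)$. Also $u-r-Kx_r=O(\psi)=o(\rho)$, which with (4) proves the input bound.

*Step 3: the gain error has little effect on familiar blocks.* Let $Q_k(\Theta)=\|\Theta x_r\|_{2,kL}^2$. From $e=O(\psi)$ and the LIL,

$$R_k=\frac1{\Lambda_k}\int_0^{kL}x_rx_r^\top dt+O(\varepsilon_k).$$

Together with (15), this gives

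$$Q_k(X_k-K)=O\big(\Lambda_k\varepsilon_k^2/\log^2k\big)=O\big(k\psi_k^2/\log^2k\big).$$

For $l\le k/2$, we have $Q_k(X_{k-l}-K)\le Q_{k-l}(X_{k-l}-K)+O(l\psi_k^2)$. The form $Q_k$ is convex, and the weights in (12) decay geometrically in $l$. Hence also

$$Q_k(\tilde K_k)=O\big(k\psi_k^2/\log^2k\big).$$

Since $\rho$ is nonincreasing, $\rho_k^2\sum_{1\le l<k}\int_{-L}^L\|\tilde K_k\xi_l\|^2\le2Q_k(\tilde K_k)$. If block $k$ is familiar, some $\xi_l$ in its class therefore satisfies

$$\int_{-L}^L\|\tilde K_k\xi_l\|^2\,d\tau=O(\varepsilon_k^2/\log k).$$

The functions $\tilde K_k\xi_l/\varepsilon_k$ are uniformly Lipschitz, so $\sup\|\tilde K_k\xi_l\|=o(\varepsilon_k)$. The class has diameter at most $\eta$. Thus, for large familiar $k$,

$$\|\tilde K_kx_r(t)\|\le C\eta\,\psi_k\qquad\text{for }|t-kL|\le L. \tag{17}$$

*Step 4: the error bound.* Let $t$ lie in a late block $k$. Replacing $\tilde K(\cdot)$ by the constant $\tilde K_k$ in (13) changes $e(t)$ by at most $C\eta\psi(t)$. This follows from (16) on block $k-1$, and from $e^{-\lambda L}\le\eta$ on the earlier blocks.

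By (9), the probes of earlier blocks contribute at most $C\eta\psi(t)$. The pilot and the initial state contribute $o(\psi)$. Two cases remain.

- *Block $k$ is unfamiliar.* Then $a_k=0$. By (4) and (16), $\|H_K[\tilde K_kx_r](t)\|\le(\sqrt{\gamma(K)}+C\eta)\psi(t)$.
- *Block $k$ is familiar.* By (17) and $e^{-\lambda L}\le\eta$, $\|H_K[\tilde K_kx_r](t)\|\le C\eta\psi(t)$. By (8) and (9), the current probe contributes at most $(\sqrt{\gamma(K)}+C\eta)\psi(t)$.

The claimed bound holds in both cases. ∎

The converse uses a reference made of long rests and brief maneuvers. Consider all step functions on intervals of integer length, with rational break points and rational values in the unit ball. Let $r^0$ be their concatenation. Define

$$r^\star(t)=\rho(2^l)\,r^0(t-2^l+l)\quad\text{for }t\in[2^l-l,2^l),\ l\ge1,$$

and $r^\star=0$ elsewhere. This reference satisfies Assumption 2, and $\|H_0r^\star\|_{2,T}^2=O(\log^2T)$.

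The step functions above are $L^1$-dense among inputs bounded by one on each such interval. Hence, for every strictly proper, exponentially stable $G$,

$$\max_{t\in[2^l-l,\,2^l]}\|(Gr^\star)(t)\|=(\|G\|_{\rm pk}+o(1))\,\rho(2^l). \tag{18}$$

For a fixed controller, $u$ is a function of the record, which consists of $y$ and the seed. The response of any plant to this $u$ is therefore also a function of the record.

**Lemma 4.** Let $x,x'$ be the responses of two plants, possibly with different initial states, and let $\mathbb P,\mathbb P'$ be the corresponding laws of the record. Let $G$ be an event determined by time $T$ on which $\|x'-x\|_{2,T}^2\le2\sigma^2h$. Then, for every $b>0$,

$$\mathbb P'(G)\ge e^{-h-b}\big(\mathbb P(G)-2h/b^2\big).$$

*Proof.* Up to time $T$, Girsanov's theorem gives $d\mathbb P'/d\mathbb P=\exp(N_T-\frac12\langle N\rangle_T)$, where $N=\sigma^{-1}\int(x'-x)^\top dW$. On $G$, $\langle N\rangle_T\le2h$. Stop $N$ when $\langle N\rangle$ exceeds $2h$. Chebyshev's inequality then gives $\mathbb P(G\cap\{N_T<-b\})\le2h/b^2$. ∎

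**Theorem 2 (converse).** Let $r=r^\star$. For every controller, every $x_0$ and Lebesgue-almost every $K\in\mathcal H$,

$$\limsup_{t\to\infty}\frac{\|e(t)\|}{\psi(t)}\ge\sqrt{\gamma(K)}\qquad\text{a.s.}$$

Moreover, for every $K\in\mathcal H$, each trajectory with $e=o(\rho)$ has $\limsup\|u\|/\rho\ge\mu(K)$.

*Proof.* Write $x^K$, $e^K$ and $\mathbb P_K$ for the response, error and law of plant $K$. Suppose the first claim fails. By countable additivity, there are a compact $U\subset\mathcal H$, numbers $0<c<c_1<c_2$ with $\gamma\ge c_2^2$ on $U$, and constants $t_0,R$ such that

$$p_0:=\int_U\mathbb P_K(E^K)\,dK>0,$$

where

$$E^K=\{\|e^K\|\le R\text{ on }[0,t_0],\ \ \|e^K\|\le c\psi\text{ on }[t_0,\infty)\}.$$

Let $T_j=2^{qj}$, with an integer $q$ chosen below. Let $F_j^K$ be the event that $\|e^K\|\le c_1\psi$ holds throughout $[t_0,T_{j-1}]$ but not throughout $[t_0,T_j]$. For fixed $K$ these events are disjoint. So, for a bounded neighborhood $U'$ of $U$,

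$$\sum_j\int_{U'}\mathbb P_K(F_j^K)\,dK<\infty. \tag{19}$$

We will show that the $j$th term is at least a constant times $1/j$.

*Step 1: finitely many directions.* By (5), for each $K\in U$ and $J\in\mathcal J_K$, some $\Theta$ has $\|\Theta\|_K=c_2$ and $J(\Theta)\le c_2^{-2}$. These $\Theta$ form a bounded set, and $\|\cdot\|_K$ and $\sqrt J$ are uniformly Lipschitz. Hence there is a finite set $\mathcal N=-\mathcal N$ that contains, for each such pair $(K,J)$, a matrix $\Theta$ with

$$\|\Theta\|_K>c_1,\qquad J(\Theta)<c_1^{-2}. \tag{20}$$

*Step 2: two plants that are hard to exclude.* Fix $K\in U$ and a record in $E^K$. Lemma 1(b) applies to $e^K$, with $w=u-Kx^K-r$. Choose $\Theta\in\mathcal N$ satisfying (20) for $J_{T_j}$, and put $K^\pm=K\pm\varepsilon(T_j)\Theta$. Subtracting the state equations gives

$$D^\pm:=x^{K^\pm}-x^K=\mp\varepsilon(T_j)\,H_{K^\pm}\Theta x^K. \tag{21}$$

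We have $x^K=e^K+x_r$ and $\|x_r\|_{2,T}^2=o(\Psi(T))$. Also $H_{K^\pm}\to H_K$ in $L^2$ gain. By Lemma 1(b), (3) and $\log\log T_j\sim\log j$,

$$\frac{\|D^\pm\|_{2,T_j}^2}{2\sigma^2}\le\Big(\frac{c^2}{c_1^2}+o(1)\Big)\log j\le\vartheta\log j \tag{22}$$

for large $j$, where $\vartheta\in(c^2/c_1^2,1)$ is fixed.

*Step 3: one of them first fails between $T_{j-1}$ and $T_j$.* On $E^K$, $\|x^K\|$ is at most a fixed multiple of $\rho$. By (21), for large $j$ and all $t$,

$$\|D^\pm(t)\|\le C_1\varepsilon(T_j)\rho(t)=C_1\frac{\varepsilon(T_j)}{\varepsilon(t)}\,\psi(t).$$

Here $C_1$ does not depend on $q$, on $K$ or on the record. The supremum of $\varepsilon(T_j)/\varepsilon(t)$ over $t\le T_{j-1}$ tends to $2^{-q(1-2\beta)/4}$. Choose $q$ so that $C_12^{-q(1-2\beta)/4}<c_1-c$. Then, for large $j$, both $K^\pm$ satisfy $\|e^{K^\pm}\|\le c_1\psi$ on $[t_0,T_{j-1}]$.

During the maneuver that ends at $T_j$, (21) and $e^K=o(\rho)$ give

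$$e^{K^-}-e^{K^+}=2\varepsilon(T_j)\big(H_K\Theta H_0r^\star+o(\rho)\big).$$

By (18), the maximum norm of this difference is $(2\|\Theta\|_K+o(1))\psi(T_j)$. By (20), at least one of the two errors exceeds $c_1\psi$ during the maneuver. So the record lies in $F_j^{K^+}\cup F_j^{K^-}$.

*Step 4: change of measure.* For $\Theta\in\mathcal N$, put $K'=K+\varepsilon(T_j)\Theta$ and

$$G_{j,\Theta}^K=F_j^{K'}\cap\big\{\|x^{K'}-x^K\|_{2,T_j}^2\le2\sigma^2\vartheta\log j\big\}.$$

By Steps 2 and 3, every record in $E^K$ lies in $\bigcup_\Theta G_{j,\Theta}^K$ for all large $j$. Fatou's lemma gives

$$\liminf_j\sum_{\Theta\in\mathcal N}\int_U\mathbb P_K(G_{j,\Theta}^K)\,dK\ge p_0.$$

Lemma 4, with $h=\vartheta\log j$ and $b=(1-\vartheta)\log j$, gives

$$\mathbb P_{K'}(F_j^{K'})\ge\frac1j\Big(\mathbb P_K(G_{j,\Theta}^K)-\frac{2}{(1-\vartheta)^2\log j}\Big).$$

Integrate over $K\in U$ and sum over $\Theta$. The translation $K\mapsto K'$ preserves Lebesgue measure, and it maps $U$ into $U'$ for large $j$. Hence

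$$|\mathcal N|\int_{U'}\mathbb P_K(F_j^K)\,dK\ge\frac{p_0-o(1)}{j}.$$

This contradicts (19) and proves the first claim.

*Step 5: the input.* We have

$$u-(r^\star+Kx_r)=Ke+B^\dagger(\dot e-A_re).$$

If $e=o(\rho)$, the average of this difference over an interval of fixed length is $o(\rho)$.

The piecewise continuous function $r^0+KH_0r^0$ has supremum norm $\mu(K)$, because $r^0$ contains nearly extremal inputs for $KH_0$ followed by a step nearly aligned with the output. So its average over some fixed interval has norm as close to $\mu(K)$ as we wish. Every late maneuver reproduces this average, multiplied by $\rho(2^l)$ and up to $o(\rho)$. The second claim follows. ∎

**Remark 1.** The null set in Theorem 2 cannot be removed. The controller $u=r+K_0x_r$ has exponentially small error on the single stable plant $K=K_0$.

**Corollary 1 (exact feasibility condition).** Let $\mathcal K\subset\mathcal H$ be compact and equal to the closure of its interior. Let $\phi_e=o(\rho)$, and suppose that $\phi_e/\psi$ and $\phi_u/\rho$ have limits in $[0,\infty]$. The constraints (2) are eventually feasible on $\mathcal K$ if

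$$\textbf{(N1):}\qquad\lim_{t\to\infty}\frac{\phi_e(t)}{\psi(t)}>\max_{K\in\mathcal K}\sqrt{\gamma(K)}\quad\text{and}\quad\lim_{t\to\infty}\frac{\phi_u(t)}{\rho(t)}>\max_{K\in\mathcal K}\mu(K).$$

They are not eventually feasible if either inequality is strictly reversed.

*Proof.* Sufficiency is Theorem 1 with small $\eta$. By continuity, a strictly reversed inequality persists on a subset of $\mathcal K$ of positive measure, and Theorem 2 applies there. ∎

## IV. Discussion on the Feasibility Condition (N1)

### A. Size of the Coefficient $\gamma$

The variational problem (5) involves only offline data, but we do not claim that it can be solved efficiently. Its value has a bound that does not depend on the plant, however lightly damped.

**Proposition 1.** For every $K\in\mathcal H$, $\gamma(K)\le6(mn)^{3/2}\|H_0\|_{\rm pk}$.

*Proof.* Let $G=H_K\Theta H_0$, a system of order at most $2n$, and let $\|G\|_\infty$ be its $H_\infty$ norm. The impulse response of a stable, strictly proper scalar system has $L^1$ norm at most twice the sum of its Hankel singular values [18]. Each of these is at most the $H_\infty$ norm. Applying this to each input channel gives $\|\Theta\|_K\le4mn\|G\|_\infty$.

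Drive $H_0$ with a long sinusoid whose complex amplitude has norm $1/\|H_0\|_{\rm pk}$, let the state decay, and steer the small remainder to zero. This produces a probe. Optimizing the frequency and direction gives

$$\max_{J\in\mathcal J_K}J(\Theta)\ge\frac{\|G\|_\infty^2}{2\|H_0\|_{\rm pk}^2}.$$

As in [13], let $J^*$ maximize the determinant on $\mathcal J_K$. First-order optimality gives $\operatorname{tr}((J^*)^{-1}J)\le mn$, and hence $J\le mnJ^*$, for all $J\in\mathcal J_K$. Combining the three bounds gives $\gamma^2\le32(mn)^3\|H_0\|_{\rm pk}^2$. ∎

### B. Unstable Plants

Exponentially unstable plants must be excluded from any positive result. Related obstructions are known for unbounded process noise [19]. Here the noise enters only through the sensor.

**Theorem 3.** Let $A$ have an eigenvalue with positive real part. For every controller, even one that knows $A$, and for almost every $x_0$, the state is a.s. unbounded. Almost surely on the event that $u$ is bounded, it diverges exponentially.

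*Proof.* Let $\Pi$ be the spectral projector onto the unstable subspace of $A$. Suppose that, for some ball $U$ and some $R$,

$$p_0=\int_U\mathbb P_{x_0}\big(\sup_t\|\Pi x\|\le R\big)\,dx_0>0.$$

Take $v$ in the range of $\Pi$ with $\|v\|=2R+2$. Choose $q>0$ with $\|e^{-As}v\|\le1$ for $s\ge q$, and let $T_j=qj$. Let $F_j$ be the event that $\|\Pi x\|\le R+1$ throughout $[0,T_{j-1}]$ but not throughout $[0,T_j]$.

For a fixed input, adding $e^{-AT_j}v$ to $x_0$ adds $e^{A(t-T_j)}v$ to the state. The $L^2(0,T_j)$ norm of this change is bounded in $j$. If the original response satisfies $\|\Pi x\|\le R$ on $[0,T_j]$, the shifted response belongs to $F_j$.

Apply Lemma 4 with a large fixed $b$ and integrate over $U$. For a slightly larger ball $U'$, the integral $\int_{U'}\mathbb P_{x_0}(F_j)\,dx_0$ is then bounded below by a positive constant. This is impossible, because the $F_j$ are disjoint. So $\Pi x$ is a.s. unbounded for almost every $x_0$.

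If $u$ is bounded, then $\Pi x(t)=e^{At}w-\int_t^\infty e^{A(t-s)}\Pi Bu\,ds$ for some $w$ in the range of $\Pi$. The integral is bounded, so $w\ne0$. ∎

### C. Constraints from the Initial Time

Condition (N1) does not say when the constraints begin to hold. The next condition covers all $t\ge0$ and needs no preview.

Let $\|x_r\|\le\mathcal X_r$ and $\|x_0\|\le\bar x_0$ be known bounds. Suppose that $\phi_e(s)\le Me^{\lambda(t-s)}\phi_e(t)$ for $s\le t$, after increasing $M$ if necessary, and put $g=M^2\|B\|/\lambda$. Run only the pilot design, with $L=1$ and

$$a_k=\inf_{k\le t\le k+1}\min\Big\{1,\ \frac{\phi_e}{4g},\ \phi_u-\bar K\mathcal X_r-\rho\Big\}.$$

On block $k$, apply

$$u=r+\operatorname{clip}(\check K_k^0)\,x_r+s_ka_kv_0(t-k). \tag{23}$$

**Theorem 4.** Let $\mathcal K\subset\mathcal H$ be compact. There is a constant $C_0$, depending only on $A_r,B,\mathcal K,\bar K,\sigma,\bar r,\bar x_0$, with the following property. Let $\delta\in(0,1/2]$, $\phi_e(0)\ge4M^2\bar x_0$ and $\phi_u\ge\bar K\mathcal X_r+\rho$. Suppose that, for all $k$ and $t\in[k,k+1)$,

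$$\textbf{(N2):}\qquad\phi_e(t)\ge4g\,\mathcal X_r(t)\min\Big\{2\bar K,\ C_0\,\omega_\delta\Big(\sum_{l<k}a_l^2\Big)\Big\}.$$

Then, for every $K\in\mathcal K$, the controller (23) always satisfies the input constraint. With probability at least $1-\delta$, it satisfies the error constraint for all $t\ge0$.

*Proof.* The input bound follows from the definition of $a_k$. By Lemma 2(a), with probability at least $1-\delta$, the gain error is at most $\min\{2\bar K,C_0\omega_\delta(V_k)\}$ for all $k$. Here we use that clipping is inactive when the estimate is close to $K$.

If $\|v\|\le\phi_e$, then $\|H_Kv\|\le g\phi_e$. Hence each of the three terms in (13) has norm at most $\phi_e/4$. ∎

The condition of [1] is pointwise in time. Condition (N2) has memory: the envelope allowed at time $t$ depends on how much room both constraints left for probing before $t$.

## V. Designing Constraints as Performance Functions

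Consider the performance functions of [1] with zero final value,

$$\phi_e(t)=\frac{\phi_e^0}{1+\kappa_et^{\nu_e}},\qquad\phi_u(t)=\frac{\phi_u^0}{1+\kappa_ut^{\nu_u}},$$

where $\kappa_e,\kappa_u>0$ and $\nu_u\ge0$. We take $\nu_e>\beta$, so that the error must become small relative to the reference bound.

**Corollary 2.** Let $\mathcal K\subset\mathcal H$ be compact with positive measure, and fix $\bar x_0$ and $\delta\in(0,1/2]$. The following are equivalent.

1. For some $\phi_e^0,\phi_u^0$, one controller satisfies (2) for all $t\ge0$ with probability at least $1-\delta$, for every $K\in\mathcal K$, every $\|x_0\|\le\bar x_0$ and every reference.
2. $\nu_e<\frac14+\frac\beta2$ and $\nu_u\le\beta$.

*Proof.* If $\nu_e\ge1/4+\beta/2$, then $\phi_e=o(\psi)$. If $\nu_u>\beta$, then both $\phi_e$ and $\phi_u$ are $o(\rho)$. Theorem 2 excludes both cases.

For the other direction, apply Theorem 4 to the envelopes $C\psi$ and $C\rho$, with $\mathcal X_r$ a fixed multiple of $\rho$. For large $C$, we have $c\psi(k)\le a_k\le1$ with $c>0$ independent of $C$. By (3), $\omega_\delta(V_k)=O(\varepsilon(k))$, uniformly in large $C$. So (N2) holds once $C$ is large enough. Under statement 2, the performance functions dominate $C\psi$ and $C\rho$ for large $\phi_e^0,\phi_u^0$. ∎

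For arbitrary bounded references, the decay exponent must therefore be less than $1/4$. In particular, no exponentially vanishing envelope can be guaranteed.

## VI. Examples

### A. Example 1

Let $B=I_n$, $A_r=-bI_n$ and $A=-aI_n$, with $a,b>0$. Then $\|\Theta\|_K=\|\Theta\|/(ab)$. Every information form is $J(\Theta)=\operatorname{tr}(\Theta Z\Theta^\top)$ with $Z\ge0$ and $\operatorname{tr}Z\le a^{-2}$.

The minimum in (5) is $a^2b^2\lambda_{\min}(Z)\le b^2/n$. Probes that dwell for long, equal times at the $n$ unit vectors approach this value. Thus

$$\gamma=\sqrt n/b,\qquad\mu=1+|a-b|/b.$$

For $n=1$, this covers every stable plant. With $\beta=0$ and the reference state bound $\mathcal X_r=\bar r/b$, the critical envelope is

$$\sqrt{\sigma\mathcal X_r}\,\left(\frac{\log\log t}{t}\right)^{1/4},$$

whatever the plant pole.

### B. Example 2

The plant in the noise experiment of [1] has an eigenvalue at $3$ and a bounded input. The proof of Theorem 3 does not use the matching condition, so it applies to this plant. With the sensor in (1), every controller that respects the input bound lets the state diverge, a.s. and for almost every initial state. The satisfaction rates observed there on a finite window therefore cannot be extended to an infinite horizon in this noise model.

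## VII. Conclusion

Under white measurement noise, a shrinking error constraint limits the information available for satisfying it. For stable linear plants with matched uncertainty, we found the resulting threshold, including its constant, and a controller that approaches it. For exponentially unstable plants, no bounded envelope can be maintained.

Three cases remain open: equality in (N1), plants whose rightmost eigenvalues lie on the imaginary axis, and the exact constant without preview. The threshold is a worst case over references, and particular references may allow faster envelopes.
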